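\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\Orb}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\title{The Batch-Size Threshold for Network Collapse\\ under Hard Negative Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training with the Triplet Loss and hard negative mining sometimes ends in network collapse, where all samples receive the same embedding. Xu et al.\ conjectured that this happens when the batch size $N$ is much larger than the embedding dimension $n$, and not otherwise. We find the exact threshold for stable collapse when a batch with $P$ classes is trained through free embeddings or any fixed positive definite kernel: it is $N-P=n$. If $N-P<n$, no mining rule has a collapsing local minimum, and training with weak relative noise of variance $2/\beta$ escapes from every initialization in expected time $O(\beta)$. If $N-P\ge n$, there are batches on which hard negative mining collapses from an open set of initializations although zero loss is attainable, and the escape time becomes $e^{\Omega(\beta)}$. For squared distances the same threshold holds without noise once the mining is softened by an arbitrarily small amount. For suitable very large batches, the probability of collapse from Gaussian initialization is arbitrarily close to one. The cause is rigidity: tied hard triplets lock the shape of the batch, by the isometric approximation theorem, and a locked batch can lower its loss only by shrinking.
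\end{abstract}

\section{Introduction}
Deep metric learning trains an embedding in which samples of one class lie closer to each other than to samples of other classes. The Triplet Loss \citep{schroff} expresses this goal directly, and it is often applied only to the triplets that violate the goal the most. This practice, hard negative mining, gives excellent results in some experiments \citep{hermans}. In others it sends all the data to one point \citep{schroff}.

\citet{xu} proposed that batch size and embedding dimension decide between the two outcomes. They predicted failure for $N\gg n$ and success otherwise, on the evidence of examples and experiments. The prediction cannot be a statement about global minimizers. A network that can fit the batch attains zero loss even for $n=1$, by placing the classes far apart on a line. A proof has to explain why training fails to find such a solution, and why extra dimensions help.

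In this paper we give such a proof and locate the threshold. The relevant quantity is the number of directions in which samples of the same class differ. This number is $N-P$ for a network that can fit the batch arbitrarily. If it is smaller than $n$, the embedding always has a spare direction in which whole classes can move apart. If it is at least $n$, the classes can interlock.

\section{Literature Review}
\citet{schroff} reported collapse under hard negative mining and adopted semi-hard mining instead. \citet{hermans} used small batches, with $K$ samples from each of $P$ classes, and found hard mining to work best. \citet{xuan} analyzed the gradient of a single hard triplet. \citet{levi} showed that label noise makes minimizers collapse each class. Neither analysis gives a threshold in batch size and dimension.

The closest work is that of \citet{xu}, whose conference version adds experiments \citep{xu24}. We take from it both the conjecture and the idea that isometric approximation bears on hard negative mining. Our proofs do not use its equivalence theorems.

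Later theory has addressed other causes of collapse. \citet{jiang} describe the global minimizers of contrastive losses with hard negatives. \citet{arv} prove that too small a dimension limits the attainable triplet accuracy. \citet{yao} obtain collapse from samples that cannot be classified consistently. In our setting the labels are clean and a perfect embedding always exists, so collapse is a failure of optimization alone.

Several of our tools have precedents. Escaping through an unused dimension is the idea behind low-rank semidefinite programming \citep{bm}. Our locked configurations are tensegrities \citep{connelly}, with positive pairs as cables and negative pairs as struts. Attraction to a sharp minimum is a standard argument \citep{ddmp}. Bounding a Langevin hitting time by the divergence of a vector field follows \citet{zlc}, although we need a new field and prove the bound directly for a nonsmooth loss.

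\section{Background and Definitions}
The batch has $N$ samples with labels $h(i)\in\{1,\dots,P\}$. Every label occurs, and $N>P\ge2$. A class with one sample serves only as a negative. Sample $i$ has a feature vector $\phi_i\in\R^L$, and the differences $\phi_i-\phi_k$ span $\R^L$. Its embedding is
\[
y_i=W\phi_i,\qquad W\in\R^{n\times L},
\]
and we write $d_{ik}=|y_i-y_k|$. Matrices carry the Frobenius norm and inner product.

The main case is that of \emph{affinely independent} features, $L=N-1$. It describes every network whose centered batch embedding $Y\in\R^{N\times n}$ is trained through a fixed positive definite kernel $\Theta$, as in the infinite-width regime \citep{jacot}: write $\Theta=\Phi\Phi^\top$ and $Y=\Phi W^\top$, and let $\phi_i$ be the rows of $\Phi$. When the $\phi_i$ form a regular simplex with unit edges, training $W$ amounts to training the points $y_i$ directly. We call this case \emph{free embeddings}.

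\begin{definition}\textbf{Within-class dimension}.
Let $\D$ be the span of the vectors $\phi_i-\phi_k$ with $h(i)=h(k)$, and let $\nu=\dim\D$. The features are \emph{\textbf{expressive}} if for all $f_1,\dots,f_P\in\R^n$ there is a matrix $F$ with
\begin{equation}\label{eq:F}
F(\phi_i-\phi_k)=f_{h(i)}-f_{h(k)}\qquad\text{for all }i,k.
\end{equation}
This $F$ is unique. We denote by $\Lambda$ the maximum of $\|F\|$ subject to $\max_j|f_j|\le1$.
\end{definition}

Always $\nu\le N-P$, and we assume $\nu\ge1$. Affinely independent features are expressive and have $\nu=N-P$. Free embeddings have $\Lambda\le\sqrt{2N}$.

\subsection{Triplet Loss and Hard Negative Mining}
A triplet $t=(a,p,q)$ has $a\ne p$ and $h(a)=h(p)\ne h(q)$. Its violation is
\[
g_t=d_{ap}^{\,s}-d_{aq}^{\,s},\qquad s\in\{1,2\}.
\]
Xu et al.\ and Hermans et al.\ use $s=1$, and Schroff et al.\ use $s=2$.

\begin{definition}\textbf{Mining rule}.
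A mining rule is a list of probability vectors $w^1,\dots,w^M$ on the triplets, such that each triplet has positive weight in at least one of them. Its \emph{\textbf{pieces}} and its \emph{\textbf{mined violation}} are
\[
G_k=\sum_t w^k_t g_t,\qquad H=\max_k G_k.
\]
A piece is \emph{\textbf{active}} where it attains the maximum.
\end{definition}

The \emph{hardest-triplet} rule of Xu et al.\ has $H=\max_tg_t$. The \emph{batch-hard} rule of Hermans et al.\ averages $\max_{p,q}g_{(a,p,q)}$ over the anchors $a$.

With margin $\alpha$, the loss is $\max_k\sum_tw_t^k[\alpha+g_t]_+$. For expressive features its minimum is zero. It equals $\alpha+H$ whenever all $d_{ik}^{\,s}\le\alpha$, so for every $\alpha>0$ the function $H$ governs training near collapse. For the hardest-triplet rule, the loss also equals $\alpha+H$ at every scale while $H\ge0$, and $H\le0$ means that the batch is Triplet-Separated in the sense of Xu et al. We therefore state all results for $H$.

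\subsection{Training and Collapse}
Write $W=rU$, where $r=\|W\|$ is the \emph{scale} and the unit matrix $U$ is the \emph{shape}. \emph{Gradient flow} is any absolutely continuous solution of $\dot W\in-\partial H(W)$, stopped if it reaches $0$. Here $\partial$ is the Clarke subdifferential. A run \emph{collapses} if $W\to0$ in finite or infinite time.

Since $H$ is homogeneous of degree $s$, gradient flow satisfies
\begin{equation}\label{eq:polar}
\dot r=-s\,r^{s-1}H(U),\qquad \dot U=-r^{s-2}\xi^\perp,
\end{equation}
where $\xi\in\partial H(U)$ and $\xi^\perp=\xi-\ip{\xi}{U}U$. By the chain rule for locally Lipschitz semialgebraic functions \citep[Theorem 5.8]{ddkl}, $H(U)$ is nonincreasing in time. Thus the batch shrinks while $H(U)>0$, and once $H(U)<0$ it expands forever.

We use two arbitrarily small perturbations of this flow. The first is \emph{noisy training},
\[
dW=-r\,\nabla H(U)\,dt+\sqrt{2/\beta}\;r\,dB,
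\]
where $B$ is a standard Brownian motion in $\R^{n\times L}$. Its drift is gradient flow for $s=2$, and gradient flow with a change of clock for $s=1$. Put $m=nL$. By It\^o's formula, $\log r$ has drift $-sH(U)+(m-2)/\beta$, and $U$ is the diffusion on the unit sphere with generator
\[
\mathcal G=\beta^{-1}\Delta_S-\ip{\nabla_SH}{\nabla_S\,\cdot\,}.
\]
The \emph{escape time} is $\tau=\inf\{t:H(U_t)<0\}$.

The second, for $s=2$, is \emph{softened mining}. This is the noiseless gradient flow of
\[
H_\gamma(W)=r^2\gamma\log\Big(\frac1M\sum_ke^{G_k(U)/\gamma}\Big),\qquad\gamma>0.
\]
On the sphere $H-\gamma\log M\le H_\gamma\le H$, and \eqref{eq:polar} holds with $H_\gamma$ in place of $H$.

\subsection{Isometric Approximation}
A map $f:A\to\R^n$ on a set $A\subset\R^n$ is an \emph{$\varepsilon$-nearisometry} if it changes each distance by at most $\varepsilon$. The \emph{thickness} $\theta(A)$ is the least diameter of an orthogonal projection of $A$ onto a line. A compact set has positive thickness exactly when it affinely spans $\R^n$.

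\begin{theorem}[{\citealp[Theorem 3.3]{atv}}]\label{thm:atv}
Let $A\subset\R^n$ be compact with $\theta(A)>0$. Every $\varepsilon$-nearisometry $A\to\R^n$ is uniformly within $c_n\varepsilon\diam(A)/\theta(A)$ of an isometry of $\R^n$, where $c_n$ depends only on $n$.
\end{theorem}

\section{Theory and Proofs}
\subsection{Overview and Problem Setup}
By \eqref{eq:polar}, training collapses if the shape gets stuck where $H$ is positive. The following definition describes a robust way to get stuck.

\begin{definition}\textbf{Trap}.\label{def:trap}
Let $U^*$ be a shape, with orbit $\Orb=\{RU^*:R\in O(n)\}$. It is a trap if $\lambda=H(U^*)>0$, the pieces active at $U^*$ are smooth near $U^*$, and for some $\kappa>0$
\[
H(U)\ge\lambda+\kappa\dist(U,\Orb)\qquad\text{for all shapes $U$ near $\Orb$.}
\]
\end{definition}

We first show that training escapes when $\nu<n$. We then show that traps force collapse, and that they exist as soon as $N-P\ge n$. \textbf{Corollary \ref{cor:main}} combines the two directions.

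\subsection{Escape Below the Threshold}
\begin{theorem}\label{thm:below}
Suppose that the features are expressive and $\nu<n$. The following hold for every mining rule.
\begin{enumerate}
\item[(a)] On the unit sphere, $H$ has no local minimum with $H\ge0$.
\item[(b)] Let $s=2$ and $\gamma>0$. From every $W_0$ of rank greater than $\nu$, softened mining has $\|W_t\|\to\infty$.
\item[(c)] Scale the features to have diameter $1$, and let $\beta\ge8(mP\Lambda)^2$. From every $W_0\ne0$, noisy training has $\E\tau\le60P^2\Lambda^2\beta$.
\end{enumerate}
\end{theorem}

For free embeddings, (c) gives $\E\tau\le120P^2N\beta$ whenever $\beta\ge16n^2N^3P^2$. We prove (a) and (b) here, and (c) in Appendix A.

\begin{proof}
(a) Let $U$ be a shape with $H(U)\ge0$. Since $\nu<n$, some unit vector $e\in\R^n$ is orthogonal to $U\D$. Then $z=U^\top e$ lies in $\D^\perp$. By expressiveness, a generic $b\in\D^\perp$ has $\ip bx\ne0$ for every difference $x=\phi_a-\phi_q$ between classes. Choose such a $b$ close enough to $z$ that $\ip bz\ge0$ and $\ip bx\ip zx\ge0$ for all these $x$. For $t>0$,
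\[
|(U+teb^\top)x|^2=|Ux|^2+2t\ip zx\ip bx+t^2\ip bx^2>|Ux|^2 .
\]
Distances within classes do not change, so $H(U+teb^\top)<H(U)$. Also $\|U+teb^\top\|\ge1$. As $H(U)\ge0$, the strict inequality survives normalization.

(b) Write $G_k(W)=\tr(WA_kW^\top)$ with $A_k$ symmetric. Let $p_k(U)$ be the probability vector proportional to $e^{G_k(U)/\gamma}$, and put $A=\sum_kp_kA_k$ and $\ell=\sum_kp_kG_k(U)$. The shape satisfies
\begin{equation}\label{eq:lin}
\dot U=2UB_t,\qquad B_t=\ell(U_t)I-A(U_t).
\end{equation}
The difference $\ell-H_\gamma$ is $\gamma$ times the relative entropy of $p$ with respect to the uniform vector, so $\ell\ge H_\gamma$. The shape follows the gradient flow of an analytic function on a sphere, and therefore converges \citep{loj}. Hence $B_t\to B_\infty$.

Suppose that $H_\gamma(U_t)\ge0$ for all $t$. Then $\ell\ge0$ in the limit. Every triplet has positive weight in $A$, so $A$ is negative definite on $\D^\perp$. Thus $B_\infty$ is positive definite on $\D^\perp$, and the sum $E$ of its positive eigenspaces has dimension at least $L-\nu$. Let $c$ be its least positive eigenvalue, and choose $T$ with $\|B_t-B_\infty\|_{\rm op}\le c/4$ for $t\ge T$.

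The linear equation \eqref{eq:lin} preserves rank, so the row space of $U_T$ contains a nonzero vector $U_T^\top e\in E$. The curve $x=U_t^\top e$ is bounded and solves $\dot x=2B_tx$. Split $x=x_++x_-$ along $E\oplus E^\perp$, and set $J=|x_+|^2-|x_-|^2$. Then $J(T)>0$, and while $J\ge0$,
\[
\dot J\ge4c|x_+|^2-c|x|^2\ge2c|x_+|^2\ge2cJ .
\]
So $J\to\infty$, a contradiction. Therefore $H_\gamma(U_t)$ becomes negative. It is nonincreasing, and \eqref{eq:polar} gives $r\to\infty$.
\end{proof}

For free embeddings and $N\le n+1$, neither noise nor softening is needed, because hard triplets cannot reduce the volume of the batch.

\begin{theorem}\label{thm:volume}
Take free embeddings, the hardest-triplet rule, and $N\le n+1$. Every gradient flow from an injective $W_0$ satisfies $\|W_t\|^2\ge L\det(W_0^\top W_0)^{1/L}$ for all $t$.
\end{theorem}

\begin{proof}
Write $x^{\otimes2}=xx^\top$. While $W$ is injective, all distances are positive and $\dot W=-sWA$, where $A$ is a convex combination, over active triplets, of
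\[
d_{ap}^{\,s-2}(\phi_a-\phi_p)^{\otimes2}-d_{aq}^{\,s-2}(\phi_a-\phi_q)^{\otimes2}.
\]
This matrix has trace $d_{ap}^{\,s-2}-d_{aq}^{\,s-2}$, which is at most $0$ when $H\ge0$. So $\frac{d}{dt}\log\det(W^\top W)=-2s\tr A\ge0$ while $H\ge0$. During that time $W$ stays injective, and the inequality of arithmetic and geometric means gives the bound. Once $H<0$, the scale increases.
\end{proof}

\subsection{Traps Force Collapse}
\begin{theorem}\label{thm:collapse}
Every trap has an open neighborhood $\mathcal U$ in the sphere such that the following hold for all $W_0$ with shape in $\mathcal U$.
\begin{enumerate}
\item[(a)] Gradient flow collapses, in finite time if $s=1$ and exponentially fast if $s=2$.
\item[(b)] If $s=2$, subgradient descent with any small enough constant step collapses, and so does softened mining with any small enough $\gamma$.
\item[(c)] There is $c>0$ such that for all large $\beta$, with probability at least $1-e^{-c\beta}$, noisy training has $H(U_t)\ge\lambda$ for all $t\le e^{c\beta}$.
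\end{enumerate}
\end{theorem}

\begin{proof}
Let $\rho=\dist(U,\Orb)$. The orbit is a compact submanifold, so near it the nearest point $\pi\in\Orb$ is unique and $\rho^2$ is smooth. A piece $G_k$ active at $U$ satisfies $G_k(\pi)\le\lambda$. Taylor's theorem then gives
\[
\ip{\nabla G_k(U)}{U-\pi}\ge H(U)-\lambda-O(\rho^2)\ge\kappa\rho-O(\rho^2).
\]
Every $\xi\in\partial H(U)$ is a convex combination of such gradients, and $\ip U{U-\pi}=\rho^2/2$. So for some $\rho_0>0$,
\begin{equation}\label{eq:aim}
H(U)\ge\lambda+\kappa\rho\quad\text{and}\quad\ip{\xi^\perp}{U-\pi}\ge\kappa\rho/2\qquad\text{whenever }\rho\le\rho_0.
\end{equation}
Let $\mathcal U=\{\rho<\rho_0,\ H<\lambda+\kappa\rho_0/2\}$. On this set $\rho<\rho_0/2$.

(a) By \eqref{eq:polar} and \eqref{eq:aim}, $\rho$ never increases. Hence $\dot r\le-s\lambda r^{s-1}$.

(b) A step of size $\eta$ changes $U$ by $-\eta\xi^\perp+O(\eta^2)$. It therefore takes $\rho^2$ to at most $\rho^2-\eta\kappa\rho+O(\eta^2)$, which is at most $\rho_0^2$ for $\rho\le\rho_0$ and small $\eta$. It multiplies $r^2$ by $1-4\eta H(U)+O(\eta^2)\le1-2\eta\lambda$.

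For softened mining, take $\gamma\log M<\min(\kappa\rho_0,\lambda)/2$. Then $H_\gamma$ is larger on $\{\rho=\rho_0\}$ than anywhere in $\mathcal U$. The shape stays in $\{\rho<\rho_0\}$, where $H_\gamma\ge\lambda/2$.

(c) Let $b=\kappa/(8\rho_0)$ and $\Psi=e^{b\beta\rho^2}$. On $\{\rho\le\rho_0\}$, \eqref{eq:aim} gives
\[
\mathcal G\Psi\le b\beta\Psi\,(C/\beta-\kappa\rho+4b\rho^2)\le b\beta\Psi\,(C/\beta-\kappa\rho/2).
\]
The right side is positive only where $\rho=O(1/\beta)$, so $\mathcal G\Psi\le C'$ uniformly in $\beta\ge1$. By Dynkin's formula, the probability of reaching $\rho=\rho_0$ by time $T$ is at most $(e^{b\beta\rho_0^2/4}+C'T)e^{-b\beta\rho_0^2}$. Take $c=b\rho_0^2/4$ and $T=e^{c\beta}$.
\end{proof}

\subsection{Collapse At and Above the Threshold}
\begin{theorem}\label{thm:traps}
Let $N-P\ge n$. In each case below there is a trap for every member of a nonempty open set of affinely independent features.
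\begin{enumerate}
\item[(a)] The rule is hardest-triplet, $s\in\{1,2\}$, and some class has exactly $n+1$ samples.
\item[(b)] The rule is batch-hard, every class has $K$ samples, $P,n\ge3$, and either $s=2$, or $s=1$ and $P\le n$.
\item[(c)] The rule is hardest-triplet, $s\in\{1,2\}$, every class has $K$ samples, $P\ge3$, and $P$ divides $n$.
\end{enumerate}
The open set contains free embeddings in case (a), and also in cases (b) and (c) when $N-P=n$.
\end{theorem}

The proof, in Appendix B, is where we use \textbf{Theorem \ref{thm:atv}}. A trap attracts a Gaussian initialization with positive probability. Far above the threshold, collapse can be almost certain.

\begin{theorem}\label{thm:typical}
Let $n\ge3$ and $\delta>0$, and take the hardest-triplet rule with $s=1$. There is a batch with two classes and expressive features on which gradient flow from a standard Gaussian $W_0$ collapses in finite time with probability at least $1-\delta$.
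\end{theorem}

\begin{proof}
Put $u=n^{-1/2}$, $v=(n-1)^{-1/2}$ and $\eta=(v-u)/6$. Class 1 has features $(x,0)\in\R^{\nu+1}$, where $x$ runs over a finite $\eta$-net of the unit ball of $\R^\nu$, chosen inside the ball. Class 2 has the feature $(0,1)$. These features are expressive. Write a shape as $U=(U_1,w)$, so that class 2 is embedded at $w$. Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $U_1$. The triangle inequality gives $H(U)\le\sigma_1+|w|$.

Consider the region $\mathcal R=\{|w|\le\sigma_n\}$. There $w$ lies in the image of the unit ball under $U_1$, so some $a$ in class 1 has $|y_a-w|\le\eta$. Using a top singular vector with the appropriate sign, we find $p$ in class 1 with $|y_p-w|\ge(\sigma_1^2+|w|^2)^{1/2}-\eta$. Hence
\[
H(U)\ge|y_p-w|-2|y_a-w|\ge(\sigma_1^2+|w|^2)^{1/2}-3\eta .
\]
Since $1\le n(\sigma_1^2+|w|^2)$, we have $H\ge u-3\eta>0$ on $\mathcal R$. Where $|w|=\sigma_n$ we have
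\[
1\le(n-1)\sigma_1^2+2|w|^2\le(n-1)(\sigma_1^2+|w|^2),
\]
so $H\ge v-3\eta=(u+v)/2$. As $H(U)$ is nonincreasing, a shape that starts in $\mathcal R$ with $H<(u+v)/2$ never leaves $\mathcal R$. By \eqref{eq:polar}, the run collapses in finite time.

For the shape of a Gaussian matrix, the law of large numbers gives $\sigma_1,\sigma_n\to u$ and $|w|\to0$ in probability as $\nu\to\infty$. For large $\nu$ the starting condition thus holds with probability at least $1-\delta$.
\end{proof}

\begin{corollary}\label{cor:main}
Fix $N$, $P$, $n$ and $s$. Use the hardest-triplet rule, affinely independent features, and a standard Gaussian $W_0$. Statements about softened mining refer to $s=2$.
\begin{enumerate}
\item[(a)] If $N-P<n$, then for all labels and features there is no trap, $\E\tau=O(\beta)$ as $\beta\to\infty$, and softened mining collapses with probability zero for every $\gamma>0$.
\item[(b)] If $N-P\ge n$, then for some labels, and an open set of features containing free embeddings, there is a trap and $\E\tau\ge e^{\Omega(\beta)}$. Gradient flow collapses with positive probability, and so does softened mining for all small $\gamma$.
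\item[(c)] The same threshold holds for the batch-hard rule on $P$ classes of equal size, if $P,n\ge3$ and either $s=2$ or $P\le n$. Here the open set of features is the one from Theorem \ref{thm:traps}(b).
\end{enumerate}
Moreover, for free embeddings and the hardest-triplet rule, some labelling of $N$ samples makes gradient flow collapse with positive probability if and only if $N\ge n+2$.
\end{corollary}

\begin{proof}
Here $\nu=N-P$, and $W_0$ has rank $\min(n,N-1)$ almost surely. Its shape lies in any given nonempty open set with positive probability. So (a) follows from Theorem \ref{thm:below}. If $N-P\ge n$, we can give $n+1$ samples to one class and still fill the other $P-1$. Then (b) follows from Theorems \ref{thm:collapse} and \ref{thm:traps}(a), and (c) follows in the same way from Theorem \ref{thm:traps}(b). The last statement combines (b) for $P=2$ with Theorem \ref{thm:volume}.
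\end{proof}

\section{Illustrative Examples}
The smallest balanced trap in Appendix B is the octahedron. Take $P=3$, $K=2$ and $n=3$, and put class $j$ at $\pm e_j$. Each positive is at distance $2$ and each negative at distance $\sqrt2$, so every triplet is violated. Sliding the first class by $te_2$ moves it away from $-e_2$ but toward $e_2$. Hard mining sees only the nearer negative and pushes the class back. The octahedron keeps its shape and shrinks. In $\R^4$, sliding the same class by $te_4$ increases its distance to all four negatives, and the trap disappears.

More generally, for $n=P(K-1)$ and $P\ge3$, the trap consists of $P$ regular simplices of circumradius $1$, centered at the origin in orthogonal subspaces. Let $K$ be even. The subspace of class $j$ contains a unit vector $u_j$ whose inner product with each vertex is $\pm(K-1)^{-1/2}$. Translate class $j$ by $3(K-1)^{-1/2}u_j$. Squared distances between classes become at least $2+6/(K-1)$, while those within classes stay at $2+2/(K-1)$. So a Triplet-Separated embedding is reached by moving each point only $3/\sqrt{K-1}$, and yet training from the trap collapses.

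\section{Discussion}
\subsection{Insights on Network Collapse}
Xu et al.\ attributed collapse to the nearest Triplet-Separated function being collapsed itself. The last example shows that this is not necessary. For large $K$, any nearest such function is almost as spread out as the trap. Training misses it because the first steps toward it raise the mined violation.

Mining is essential to the effect. Without it ($M=1$), and with $s=2$, the flow is $W_t=W_0e^{-2tA_1}$. For expressive features $A_1$ has a negative eigenvalue, so almost no initialization collapses, whatever $N$ and $n$ are.

Forbidding small embeddings does not remove the problem. Consider any deep network whose last layer is linear, with its centered batch output rescaled to unit norm. Where the inputs to that layer are affinely independent, the map from parameters to batch outputs is continuous and open. Local minima of the mined violation at such parameters therefore correspond exactly to local minima of $H$ on the sphere for free embeddings. Normalization turns a trap into a spurious local minimum, whereas taking $n>N-P$ removes it.

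The threshold also agrees with the two experiments that motivated the conjecture. Hermans et al.\ have $N-P=72-18=54$ and $n=128$. Schroff et al.\ have the same $n$, with about $40$ images per identity in batches of about $1800$.

\subsection{Limitations and Future Work}
Our dynamical results concern a fixed batch and a fixed kernel, so they do not cover those experiments literally. An average over resampled mini-batches is again a mining rule, but Theorem \ref{thm:below} then refers to the within-class dimension of the whole dataset. Our noise is proportional to the weights, and the batch may shrink a great deal before it escapes.

Three gaps remain. First, below the threshold and outside the setting of Theorem \ref{thm:volume}, we need noise or softening. We have not excluded that exact noiseless mining converges to a saddle with positive probability. Second, the threshold says when stable collapse is possible, and near it we show only that the probability is positive. The batch in Theorem \ref{thm:typical} is at least exponentially large in $n$, and its features are not affinely independent. Third, for batch-hard mining we have not constructed traps when $P=2$, when $n\le2$, or when $s=1$ and $P>n$.

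\section{Conclusion}
For a network that can fit its batch through a fixed kernel, hard negative mining admits stable collapse exactly when the batch size minus the number of classes reaches the embedding dimension. Below that point, a spare direction lets the classes separate. From that point on, tied triplets can make the batch rigid. This gives a precise form of the conjecture of Xu et al., and it identifies $P(K-1)+1$ as the dimension from which a batch of $P\ge3$ classes with $K$ samples each is free of traps.

\begin{thebibliography}{99}
\bibitem[Alestalo et al.(2001)]{atv} Alestalo, P.; Trotsenko, D.; and V\"ais\"al\"a, J. 2001. Isometric approximation. \emph{Israel J. Math.} 125: 61--82.
\bibitem[Arvanitakis et al.(2026)]{arv} Arvanitakis, D.; Chatziafratis, V.; and Luo, Y. 2026. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. arXiv:2605.03346.
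\bibitem[Burer and Monteiro(2005)]{bm} Burer, S.; and Monteiro, R. 2005. Local minima and convergence in low-rank semidefinite programming. \emph{Math. Program.} 103: 427--444.
\bibitem[Connelly(1982)]{connelly} Connelly, R. 1982. Rigidity and energy. \emph{Invent. Math.} 66: 11--33.
\bibitem[Davis et al.(2018)]{ddmp} Davis, D.; Drusvyatskiy, D.; MacPhee, K.; and Paquette, C. 2018. Subgradient methods for sharp weakly convex functions. \emph{J. Optim. Theory Appl.} 179: 962--982.
\bibitem[Davis et al.(2020)]{ddkl} Davis, D.; Drusvyatskiy, D.; Kakade, S.; and Lee, J. 2020. Stochastic subgradient method converges on tame functions. \emph{Found. Comput. Math.} 20: 119--154.
\bibitem[Fukushima et al.(2011)]{fot} Fukushima, M.; Oshima, Y.; and Takeda, M. 2011. \emph{Dirichlet Forms and Symmetric Markov Processes}, 2nd ed. De Gruyter.
\bibitem[Hermans et al.(2017)]{hermans} Hermans, A.; Beyer, L.; and Leibe, B. 2017. In defense of the triplet loss for person re-identification. arXiv:1703.07737.
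\bibitem[Jacot et al.(2018)]{jacot} Jacot, A.; Gabriel, F.; and Hongler, C. 2018. Neural tangent kernel: convergence and generalization in neural networks. In \emph{NeurIPS}.
\bibitem[Jiang et al.(2023)]{jiang} Jiang, R.; Nguyen, T.; Aeron, S.; and Ishwar, P. 2023. Hard-negative sampling for contrastive learning: optimal representation geometry and neural- vs dimensional-collapse. arXiv:2311.05139.
\bibitem[Levi et al.(2021)]{levi} Levi, E.; Xiao, T.; Wang, X.; and Darrell, T. 2021. Rethinking preventing class-collapsing in metric learning with margin-based losses. In \emph{ICCV}.
\bibitem[{\L}ojasiewicz(1984)]{loj} {\L}ojasiewicz, S. 1984. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 115--117.
\bibitem[Schroff et al.(2015)]{schroff} Schroff, F.; Kalenichenko, D.; and Philbin, J. 2015. FaceNet: a unified embedding for face recognition and clustering. In \emph{CVPR}.
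\bibitem[Xu et al.(2022)]{xu} Xu, A.; Hsieh, J.-Y.; Vundurthy, B.; Cohen, E.; Choset, H.; and Li, L. 2022. Mathematical justification of hard negative mining via isometric approximation theorem. arXiv:2210.11173.
\bibitem[Xu et al.(2024)]{xu24} Xu, A.; Hsieh, J.-Y.; Vundurthy, B.; Kemp, N.; Cohen, E.; Li, L.; and Choset, H. 2024. Mathematical justification of hard negative mining via isometric approximation theorem. In \emph{ICLR}.
\bibitem[Xuan et al.(2020)]{xuan} Xuan, H.; Stylianou, A.; Liu, X.; and Pless, R. 2020. Hard negative examples are hard, but useful. In \emph{ECCV}.
\bibitem[Yao et al.(2026)]{yao} Yao, L. H.; Li, Y.; and Liu, S. 2026. A minimal model of representation collapse: frustration, stop-gradient, and dynamics. arXiv:2604.09979.
\bibitem[Zhang et al.(2017)]{zlc} Zhang, Y.; Liang, P.; and Charikar, M. 2017. A hitting time analysis of stochastic gradient Langevin dynamics. In \emph{COLT}.
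\end{thebibliography}

\section{Appendix A. Proof of Theorem \ref{thm:below}(c)}
Let $\sigma$ be the uniform probability measure on the unit sphere. Put $\mu=e^{-\beta H}\sigma$, $\Omega=\{H>-1/\beta\}$ and $C=P\Lambda$. Since the features have diameter $1$, we have $C\ge1$, and on the sphere $d_{ik}\le1$, $|H|\le1$ and $\|\nabla H\|\le4$. Also $m\ge2$. We build a vector field that moves whole classes apart, derive a Poincar\'e inequality on $\Omega$ from it, and convert that inequality into a time bound.

\paragraph{The vector field.}
Fix the restriction $W|_\D$, which is injective for almost every $W$. Let $Q\ne0$ be the orthogonal projection of $\R^n$ onto $(W\D)^\perp$. The point $QW\phi_i$ depends only on the class $j$ of $i$; call it $z_j$. Set
\[
\delta=\min_{j\ne l}|z_j-z_l|,\qquad f_j=\sum_{l\ne j}\frac{z_j-z_l}{|z_j-z_l|}.
\]
By expressiveness, $\delta>0$ almost everywhere. Let $F$ be given by \eqref{eq:F}, so that $F=QF$, $F|_\D=0$ and $\|F\|\le C$. Define
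\[
X=F+C\,\frac{QW}{\|QW\|},\qquad V=\delta X,
\]
with $V=0$ where $\delta=0$.

The field $V$ is homogeneous of degree $1$. It takes values in the space $\mathcal V=\{Z:Z=QZ,\ Z|_\D=0\}$, and for fixed $W|_\D$ it depends only on the component $QW\in\mathcal V$ of $W$. It is Lipschitz in that component, because $\|QW\|\ge\delta$, so that $X$ is bounded and has derivative $O(1/\delta)$. All divergences below are taken with $W|_\D$ fixed. We claim that almost everywhere on the sphere
\begin{equation}\label{eq:field}
\|V\|\le2C\delta,\qquad \ip VU\ge0,\qquad\ip V{\nabla H}\le-\delta^2,\qquad\dv V\ge2 .
\end{equation}

The first bound is immediate. The second follows from $\ip FU=\ip F{QU}\ge-C\|QU\|$.

The map $x\mapsto x/|x|$ is monotone, so $\ip{f_j-f_l}{z_j-z_l}\ge2|z_j-z_l|$. The second term of $X$ dilates the $z_j$. Hence along $X$ every gap $|z_j-z_l|$ grows at rate at least $2$. Along $V$, distances within classes are constant, and each $d_{aq}^2$ between classes grows at rate at least $4\delta^2$. Since $d_{aq}\le1$, every $g_t$ decreases at rate at least $2\delta^2$ for both values of $s$. This proves the third bound.

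For the fourth, use the centered tuple $(z_1,\dots,z_P)$ as linear coordinates on $\mathcal V$. Divergence does not depend on the choice of linear coordinates. In these coordinates $F$ is the gradient of the convex function $\sum_{j<l}|z_j-z_l|$, so $\dv F\ge0$. The field $QW/\|QW\|$ is the gradient of a norm on $\mathcal V$ and also has nonnegative divergence. Thus $\dv V=\delta\dv X+\ip{\nabla\delta}X\ge2$.

\paragraph{The Poincar\'e inequality.}
Let $u$ be Lipschitz on the sphere, and extend it to be homogeneous of degree $0$. For a standard Gaussian $W$, integration by parts with $W|_\D$ fixed gives $\E\ip V{\nabla u}=\E[u\,(\ip VW-\dv V)]$. Since $\E\|W\|^2=m$, in polar coordinates this reads
\[
\int\ip V{\nabla_Su}\,d\sigma=\int u\,\big(m\ip VU-\dv V\big)\,d\sigma .
\]
Take $u=f^2e^{-\beta H}$, with $f$ smooth and compactly supported in $\Omega$, and use $\nabla_SH=\nabla H-sHU$. We obtain
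\[
-2\int f\ip V{\nabla_Sf}\,d\mu=\int f^2\Big(\dv V-\beta\ip V{\nabla H}+(\beta sH-m)\ip VU\Big)d\mu .
\]
On $\Omega$ we have $\beta sH-m\ge-2m$. By \eqref{eq:field} and $\beta\ge8m^2C^2$, the bracket is at least
\[
2+\beta\delta^2-4mC\delta\ge1+\beta\delta^2/2 .
\]
The integrand on the left is at most $4C\delta|f|\|\nabla_Sf\|\le\beta\delta^2f^2/2+8C^2\|\nabla_Sf\|^2/\beta$. The terms in $\delta^2$ cancel, leaving
\begin{equation}\label{eq:poincare}
\int f^2\,d\mu\le8C^2\,\beta^{-1}\!\int\|\nabla_Sf\|^2\,d\mu .
\end{equation}

\paragraph{The escape time.}
The shape process is the $\mu$-symmetric diffusion with Dirichlet form $\beta^{-1}\int\|\nabla_Sf\|^2d\mu$. Killing it on leaving $\Omega$ corresponds to closing this form on $C_c^\infty(\Omega)$ \citep[Section 4.4]{fot}. Let $\psi_t(U)$ be the probability of staying in $\Omega$ up to time $t$ when started at $U$. By \eqref{eq:poincare} and the spectral theorem,
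\[
\|\psi_t\|_{L^2(\mu)}\le e^{-t/(8C^2)}\mu(\Omega)^{1/2},\qquad\text{so}\qquad\|\psi_t\|_{L^2(\sigma)}\le e^{\beta-t/(8C^2)} .
\]

To start from an arbitrary point, compare the process on the time interval $[0,1]$ with the Brownian motion generated by $\beta^{-1}\Delta_S$. The drift is at most $4$, so the Girsanov density has second moment at most $e^{8\beta}$. By expansion in spherical harmonics, the density of that Brownian motion at time $1$ with respect to $\sigma$ is at most
\[
\sum_{k\ge0}\binom{k+m-1}{k}e^{-k/\beta}=(1-e^{-1/\beta})^{-m}\le(1+\beta)^m\le e^{2\beta},
\]
where we used $\beta\ge m^2$. The Markov property and the Cauchy--Schwarz inequality give
\[
\Pr(\tau>t+1)\le\E\,\psi_t(U_1)\le e^{4\beta}e^{\beta}\|\psi_t\|_{L^2(\sigma)}\le e^{6\beta-t/(8C^2)} .
\]
Integrating, $\E\tau\le1+8C^2(6\beta+1)\le60C^2\beta$. \qed

\section{Appendix B. Proof of Theorem \ref{thm:traps}}
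We regard $H$ and its pieces as functions of the configuration $Y\in\R^{N\times n}$ with rows $y_i$. Given a configuration $Y^*$, let $\delta(Y)$ be the distance from $Y$ to the set of similar copies of $Y^*$. Implied constants may depend on $Y^*$.

\begin{lemma}\label{lem:criterion}
Suppose that $H(Y^*)>0$ and that the pieces active at $Y^*$ are smooth near it. Suppose that some convex combination $G$ of these pieces, with $Z=\nabla G(Y^*)$, has the following two properties.
\begin{enumerate}
\item[(R)] $\delta(Y)=O\big(H(Y)-G(Y)\big)$ for $Y$ near $Y^*$.
\item[(E)] The symmetric matrix $S=Y^{*\top}Z$ is positive definite.
\end{enumerate}
Then a similar copy of $Y^*$ is a trap for a nonempty open set of affinely independent features. If $Y^*$ is centered and $Z$ is a multiple of $Y^*$, this set contains free embeddings.
\end{lemma}

\begin{proof}
The columns of $Z$ lie in $\mathbf 1^\perp\subset\R^N$, so we may center $Y^*$ without changing $S$. We first find a positive definite $\Theta$ on $\mathbf 1^\perp$ with $\Theta Z=Y^*$. If $Z$ is a multiple of $Y^*$, a multiple of the identity works. In general, let $\Pi$ project $\mathbf 1^\perp$ onto the orthogonal complement of the columns of $Z$, and take
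\[
\Theta=Y^*S^{-1}Y^{*\top}+\Pi .
\]
Then $\Theta Z=Y^*$. If $x^\top\Theta x=0$, then $x=Zc$ for some $c$ and $0=Y^{*\top}x=Sc$, so $x=0$.

Write $\Theta=\Phi\Phi^\top$ with $\Phi\in\R^{N\times(N-1)}$, and define $W^*$ by $\Phi W^{*\top}=Y^*$. The gradient of $G$ with respect to $W$ at $W^*$ is $Z^\top\Phi$, which equals $W^*$ because $\Theta Z=Y^*$. So the whole orbit $\Orb$ of $U^*=W^*/\|W^*\|$ consists of critical points of $G$ on the sphere. With $\rho=\dist(U,\Orb)$, this gives $G(U)\ge H(U^*)-O(\rho^2)$. Near $\Orb$, the quantities $\rho$ and $\delta(\Phi U^\top)$ are comparable. By (R), $H(U)\ge H(U^*)+\kappa\rho$ for some $\kappa>0$ and all small $\rho$.

For openness, note that $\|W\|$ equals $\|Y\|_\Theta=(\tr Y^\top\Theta^{-1}Y)^{1/2}$. We have shown that, on centered $Y$ near $Y^*$, the function $H(Y)/\|Y\|_\Theta^s$ exceeds its value at $Y^*$ by a positive multiple of $\delta(Y)$. Replacing $\Theta$ by $\Theta'$ multiplies this function by $(\|Y\|_\Theta/\|Y\|_{\Theta'})^s$. That factor is constant on the centered similar copies of $Y^*$, and it tends to $1$ in $C^1$ near $Y^*$ as $\Theta'\to\Theta$. So the linear growth persists.
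\end{proof}

In each construction, $Y$ is near $Y^*$ and $\varepsilon=H(Y)-G(Y)\ge0$.

\paragraph{Case (a).}
Place the class with $n+1$ samples on the vertices of a regular simplex with center $0$ and circumradius $1$. Its edges have length $\ell>1$. Place all other samples at $0$. Triplets anchored on the simplex have violation $\ell^s-1>0$, and all others have violation at most $0$. Let $G$ be the uniform average of the former.

By symmetry $Z=cY^*$, and $c>0$ because $\ip Z{Y^*}=sG(Y^*)>0$. This gives (E).

For (R), every triplet in $G$ has violation $H(Y)-O(\varepsilon)$. Varying the positive alone shows that adjacent edges of the simplex agree up to $O(\varepsilon)$, and hence all its edges do. It follows that all distances from a vertex to a central sample also agree up to $O(\varepsilon)$. By Theorem \ref{thm:atv}, after a similarity the vertices are within $O(\varepsilon)$ of their original positions. A central sample $y$ then has $\ip y{e-e'}=O(\varepsilon)$ for all original vertices $e,e'$, so $y=O(\varepsilon)$. Thus $\delta=O(\varepsilon)$.

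\paragraph{Case (b): the configuration.}
Let $P'=\min(P,n)\ge3$. Since $n\le P(K-1)$, we can choose integers $1\le n_j\le K-1$ with $n_1+\dots+n_{P'}=n$. Split $\R^n$ into orthogonal subspaces of dimensions $n_j$, with projections $I_j$. In the $j$th subspace, let $\Sigma_j$ be a regular simplex of $n_j+1$ unit vectors. Its vertices and its edge length $\ell_j$ satisfy
\[
\sum_{e\in\Sigma_j}e=0,\qquad\frac1{n_j+1}\sum_{e\in\Sigma_j}e^{\otimes2}=\frac{I_j}{n_j},\qquad\ell_j^2=\frac{2(n_j+1)}{n_j}>2 .
\]
Vertices of different simplices are at distance $\sqrt2$.

Place class $j$ on the vertices of $\Sigma_{\min(j,P')}$, using every vertex at least once. Call a class \emph{stacked} if it shares its simplex with another class. This happens only when $P>n$, and then $s=2$ and all $n_j=1$. The classes $1,\dots,P'-1$ are never stacked. We have $H(Y^*)>0$. The active pieces are smooth, since for $s=1$ they involve no zero distance.

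Let $G$ be the expected violation of the following random triplet, where every choice is uniform. Choose an anchor. For the positive, choose another vertex of the anchor's simplex, and then a classmate at that vertex. If the anchor is not stacked, obtain the negative by choosing another class, then a vertex of its simplex, and then a sample of that class at that vertex. If the anchor is stacked, choose a negative at the anchor's own position. These choices range over exactly the hardest positives and negatives at $Y^*$, so $G$ is a convex combination of active pieces.

\paragraph{Case (b): property (E).}
Differentiating at $Y^*$,
\[
S=s\,\E\big[d_{ap}^{\,s-2}(y_a-y_p)^{\otimes2}-d_{aq}^{\,s-2}(y_a-y_q)^{\otimes2}\big].
\]
For an anchor $a$ at $e\in\Sigma_j$, put $M_a=e^{\otimes2}+I_j/n_j$ and $\ell(a)=\ell_j$. The conditional mean of its positive term is $\frac12\ell(a)^sM_a$. Its negative term vanishes if it is stacked. Otherwise, given that the negative's class lies on $\Sigma_l$, the negative term has mean $\frac12 2^{s/2}(e^{\otimes2}+I_l/n_l)$.

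Summed over all anchors, each class is chosen for the negative with total weight at most $K$. So the negative terms sum to at most $\frac122^{s/2}\sum_aM_a$ in the semidefinite order, and
\[
S\succeq\frac s{2N}\sum_a\big(\ell(a)^s-2^{s/2}\big)M_a\succ0 .
\]
If $N-P=n$, every vertex holds exactly one sample. Then $Y^*$ is centered, and by symmetry $Z$ is a multiple of $Y^*$.

\paragraph{Case (b): property (R).}
The gap $\varepsilon$ is an average, over anchors, of a maximum minus a mean plus a mean minus a minimum. So the distances from an anchor to its possible positives agree up to $O(\varepsilon)$. If the anchor is not stacked, the same is true of its distances to all its negatives.

Unstacked anchors in different classes are negatives of each other, and at least two classes are unstacked. After rescaling $Y$ by a factor near $1$, we therefore have $d_{aq}=\sqrt2+O(\varepsilon)$ for every unstacked $a$ and each of its negatives $q$. Within class $j$, the pairs at different vertices form a connected graph, so their lengths are all $\ell_j'+O(\varepsilon)$ for some $\ell_j'$.

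For each $j\le P'$, choose one representative of class $j$ at each vertex of $\Sigma_j$. Let $c_j$ be the centroid of these representatives in $Y$. Their mean squared distance from $c_j$ is $v_j=(\ell_j'/\ell_j)^2+O(\varepsilon)$. At most one of these $P'$ classes is stacked, so averaging the squared distances between the representatives of two of them gives
\[
v_j+v_l+|c_j-c_l|^2=2+O(\varepsilon),\qquad j\ne l .
\]
The centroids coincide in every similar copy of $Y^*$, so $|c_j-c_l|=O(\delta)$. Put $\varepsilon'=\varepsilon+\delta^2$. Since $P'\ge3$, the equations above force $v_j=1+O(\varepsilon')$, and hence $\ell_j'=\ell_j+O(\varepsilon')$.

The representatives are thus the image of $\bigcup_j\Sigma_j$ under an $O(\varepsilon')$-nearisometry. This set has positive thickness because $\sum_jn_j=n$. By Theorem \ref{thm:atv}, after an isometry close to the identity, each representative is within $O(\varepsilon')$ of its vertex.

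Consider any other sample $y$, originally at a vertex $e$. We have $|y-e'|=|e-e'|+O(\varepsilon')$ for all $e'$ in a set $T$. If its class is not stacked, $T$ consists of all the other vertices. If it is stacked, $T=\bigcup_{j<P'}\Sigma_j$. In both cases the vectors $e-e'$ span $\R^n$; in the second case this uses $n_{P'}=1$. So the map $y\mapsto(|y-e'|)_{e'\in T}$ has injective derivative at $e$, and $y=e+O(\varepsilon')$.

We conclude that $\delta=O(\varepsilon+\delta^2)$. For small $\delta$ this is (R).

\paragraph{Case (c).}
Use the construction of case (b) with every $n_j=n/P$. All anchors then have the same hardest violation, so $G$ is a convex combination of triplets that are active for the hardest-triplet rule. Property (E) is unchanged. The mined violation of this rule is at least that of the batch-hard rule, so (R) still holds.

In all three cases, Lemma \ref{lem:criterion} completes the proof. \qed

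\end{document}
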